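\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\Spin}{Spin}

\title{Matrix Integrals, Spinors and the Grassmann Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of van de Leur's theorem that the Pfaffians of a
time-dependent moment matrix form one vector in the generalized Spin group orbit
of the vacuum and satisfy the charged BKP hierarchy. The proof is a calculation
in a Grassmann algebra, valid for arbitrary moments and formal times. Symmetric
and symplectic matrix integrals, for weights with finite moments, are special
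cases.
\end{abstract}

\section{Introduction}

Adler and van Moerbeke \cite{AvM,AvM2} and Kakei \cite{Ka} found that symmetric
and symplectic matrix integrals give Pfaffian solutions of an integrable
hierarchy (see also \cite{ASvM}). Van de Leur \cite{vdL} then assembled the
Pfaffians of even and odd order into a single spinor, and so placed them in the
charged BKP hierarchy of \cite{KvdL}. In terms of eigenvalues, and up to constant
factors, the integrals in question are
\begin{equation}\label{Z}
Z_{\gamma,N}(t)=\frac1{N!}\int_{E^N}|\Delta_N(x)|^{\gamma^2}
\prod_{i=0}^{N-1}e^{\gamma V(x_i)+\gamma\xi(t,x_i)}\,dx_i ,
\end{equation}
with $\gamma=1$ in the symmetric and $\gamma=2$ in the symplectic case. Here
$E\subset\mathbb R$, $\Delta_N(x)=\prod_{i<j}(x_j-x_i)$ and
$\xi(t,z)=\sum_{k\ge1}t_kz^k$.

The main theorem of \cite{vdL} concerns a wider class of functions. Let $\mu_a$
and $\mu_{ab}=-\mu_{ba}$ ($a,b\ge0$) be complex numbers, and define linear
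functionals on polynomials by $\ell_1(z^a)=\mu_a$ and $\ell_2(y^az^b)=\mu_{ab}$.
In \cite{vdL} these are the integrals against a weight $F(z)$ and a
skew-symmetric weight $F(y,z)$. Put
\[
\mu_a(t)=\ell_1\big(z^ae^{\xi(t,z)}\big),\qquad
\mu_{ab}(t)=\ell_2\big(y^az^be^{\xi(t,y)+\xi(t,z)}\big).
\]
All functions of $t$ are read as formal power series. (To expand about another
point $t^0$ at which the moments exist, absorb $e^{\xi(t^0,\cdot)}$ into the
weights.) Let
\[
M_{2n}(t)=\big(\mu_{ab}(t)\big)_{0\le a,b<2n},\qquad
M_{2n+1}(t)=\begin{pmatrix}\mu_{ab}(t)&\mu_a(t)\\-\mu_b(t)&0\end{pmatrix}_{0\le a,b\le 2n},
\]
and set $\tau_m(t)=\Pf M_m(t)$, with $\tau_0=1$ and $\tau_m=0$ for $m<0$. For a
skew-symmetric matrix of size $2n$,
\begin{equation}\label{Pf}
\Pf A=\frac1{2^nn!}\sum_{\pi\in S_{2n}}\sg(\pi)\prod_{j=0}^{n-1}A_{\pi(2j),\pi(2j+1)}.
\end{equation}
With $\eta(t,z)=\sum_{k\ge1}\frac{z^{-k}}k\frac{\partial}{\partial t_k}$, introduce
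the vertex operators
\[
X(z)=q\,z^{q\partial_q}e^{\xi(t,z)}e^{-\eta(t,z)},\qquad
X^*(z)=q^{-1}z^{-q\partial_q}e^{-\xi(t,z)}e^{\eta(t,z)}.
\]

We will prove Theorem 4.1 of \cite{vdL} together with its corollary. The theorem
says that
\begin{equation}\label{main}
\sigma\big(G|0\rangle\big)
=\exp\Big(\tfrac12\ell_2\big(X(z)X(y)\big)\Big)\Big(1+\ell_1\big(X(z)\big)\Big)\cdot1
=\sum_{m\ge0}\tau_m(t)q^m ,
\end{equation}
where $G$ is the generalized Spin group element (\ref{G}) and $\sigma$ is the
boson-fermion map (\ref{sigma}). The corollary is the BKP hierarchy: for all
$n,m\in\mathbb Z$,
\begin{equation}\label{BKP}
\begin{aligned}
&\Res\, z^{n-m-2}e^{\xi(t'-t'',z)}\tau_{n-1}(t'-[z^{-1}])\,\tau_{m+1}(t''+[z^{-1}])\\
&\quad+\Res\, z^{m-n-2}e^{\xi(t''-t',z)}\tau_{n+1}(t'+[z^{-1}])\,\tau_{m-1}(t''-[z^{-1}])\\
&\qquad=\tfrac12\big(1-(-1)^{n+m}\big)\tau_n(t')\tau_m(t''),
\end{aligned}
\end{equation}
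where $[z]=(z,z^2/2,z^3/3,\dots)$ and $\Res$ is the coefficient of $z^{-1}$.

The proof in \cite{vdL} quotes the vertex operator form of the fermionic fields.
It then expands the resulting multiple integrals over permutations, with a
separate calculation for odd $m$. Equation (\ref{BKP}) is taken from the
description of the Spin group orbit in \cite{KvdL}, although $G$, as \cite{vdL}
points out, lies outside the algebraic setting of that result. The shortest
treatment known to us is by vacuum expectation values, as in Orlov, Shiota and
Takasaki \cite{OST}, who also allow distributions as weights. In that formalism
the Pfaffians come from Wick's theorem, while (\ref{BKP}) still rests on
\cite{KvdL} and on the bosonization of the fields.

None of these results is assumed here. We stay inside the Grassmann algebra of
the creation operators $\psi^+_i$, $i<0$. There $\sigma$ is computed by Taylor's
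formula, and the vertex operators by inserting or deleting one variable in a
Vandermonde product (Section~2). The Pfaffians then appear through their
definition, and (\ref{BKP}) is the Leibniz rule combined with
$\mu_{ab}=-\mu_{ba}$, for all parities at once (Section~3). No multiple integral
occurs in this proof, and every coefficient is a finite sum. We quote only the
standard facts that go into the definition of $\sigma$. Sections 4 and 5
specialize to (\ref{Z}). Section~6 adds the usual derivation of the Virasoro
constraints, under the conditions on $V$ and $E$ given there, so that Theorem 8.1
of \cite{vdL} is covered too.

The individual devices are known; our contribution is the short route through
them. Letting the times act on the fields is the method of the Kyoto school
\cite{JM}, and Lemma~\ref{L2} is a special case of bosonization, proved directly.
Gatto and Salehyan \cite{GS} obtain vertex operators and the KP hierarchy from
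derivations of an exterior algebra, and Gatto and Yousofzadeh \cite{GY} relate
these operators to Vandermonde determinants. Pfaffians as coefficients of the
exponential of a 2-form, and the cancellation behind their quadratic relations,
are classical \cite{Ch,Kn}. Section~4 amounts to a formula of de Bruijn
\cite{dB}, whose link with Chen's iterated integrals is explained by Luque and
Thibon \cite{LT}. Sinclair \cite{Si} uses exterior algebra to derive Hirota-type
identities for the ensembles with $\beta=L^2$, $L$ even, leaving the dictionary
with BKP open.

\section{Spinors and the Grassmann algebra}

We use the conventions of \cite{vdL}. The space $\mathcal V$ with basis $\psi_0$,
$\psi_i^\pm$ ($i\in\mathbb Z+\frac12$) generates a Clifford algebra in which
$\psi_0^2=\frac12$, $\psi_i^+\psi_{-i}^-+\psi_{-i}^-\psi_i^+=1$, and all other
anticommutators of generators vanish. The group $\Spin\mathcal V$ consists of the
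even invertible $g$ with $g\mathcal Vg^{-1}=\mathcal V$. The Fock space is
generated by a vector $|0\rangle$ subject to
\[
\psi_i^\pm|0\rangle=0\quad(i>0),\qquad \sqrt2\,\psi_0|0\rangle=-|0\rangle .
\]
Give $\psi_i^\pm$ charge $\pm1$ and energy $-i$. For $m\ge0$ the vector
$|{\pm m}\rangle=\psi^\pm_{1/2-m}\cdots\psi^\pm_{-1/2}|0\rangle$ has energy
$m^2/2$. The oscillators $\alpha_k=\sum_i\psi^+_{-i}\psi^-_{i+k}$, $k\ne0$, satisfy
\[
[\alpha_k,\psi_i^+]=\psi^+_{i+k},\qquad [\alpha_k,\alpha_l]=k\delta_{k,-l},\qquad
\alpha_k|m\rangle=0\quad(k>0).
\]
The vectors $\alpha_{-k_1}\cdots\alpha_{-k_s}|m\rangle$, with
$k_1\ge\dots\ge k_s\ge1$ and $m\in\mathbb Z$, form a basis of the Fock space (see
\cite{KR}), and $\sigma$ is defined by
\begin{equation}\label{sigma}
\sigma\big(\alpha_{-k_1}\cdots\alpha_{-k_s}|m\rangle\big)=k_1t_{k_1}\cdots k_st_{k_s}\,q^m .
\end{equation}
Thus $\sigma\alpha_k=\frac{\partial}{\partial t_k}\sigma$ for $k>0$. If $t_k$ is
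given weight $k$, a vector of charge $m$ and energy $e$ goes to $q^m$ times a
homogeneous polynomial of weight $e-m^2/2$. In particular $\sigma$ extends
termwise to infinite sums with one term in each energy.

The operators $\theta_a=\psi^+_{-a-1/2}$, $a\ge0$, anticommute. Let $\Lambda$ be
the Grassmann algebra of all finite or infinite linear combinations of the
monomials $\theta_{a_1}\cdots\theta_{a_m}$, $a_1>\dots>a_m$. For $f\in\Lambda$ we
abbreviate $\sigma(f|0\rangle)$ to $\sigma(f)$, and we write $[f]_m$ for the
coefficient of $\theta_{m-1}\cdots\theta_0$ in $f$. Let $\partial_a$ be the left
derivative $\partial/\partial\theta_a$, and put
\[
\theta(z)=\sum_{a\ge0}\theta_az^a .
\]

Among the monomials of degree $m$, only $\theta_{m-1}\cdots\theta_0$ has energy
$m^2/2$, and its image is $q^m$. Therefore
\[
\sigma(f)\big|_{t=0}=\sum_{m\ge0}[f]_m\,q^m .
\]
The $\psi_i^+$ with $i>0$ annihilate $\Lambda|0\rangle$. So for $k>0$ we have
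$\alpha_kf|0\rangle=(D_kf)|0\rangle$, where $D_k$ is the derivation of $\Lambda$
with $D_k\theta(z)=z^k\theta(z)$. This means that
$\partial\sigma(f)/\partial t_k=\sigma(D_kf)$. The exponential
$S_t=\exp(\sum_kt_kD_k)$ of a derivation is multiplicative, and Taylor's formula
gives

\begin{lemma}\label{L1}
For all $f\in\Lambda$,
\[
\sigma(f)=\sum_{m\ge0}[S_tf]_m\,q^m ,
\]
where $S_t:\Lambda\to\Lambda[[t]]$ is the algebra homomorphism that substitutes
$e^{\xi(t,z)}\theta(z)$ for $\theta(z)$.
\end{lemma}

For example, by the Vandermonde determinant,
\begin{equation}\label{vdm}
g=\theta(x_{m-1})\cdots\theta(x_0)\quad\text{has image}\quad
\sigma(g)=q^m\Delta_m(x)\prod_je^{\xi(t,x_j)} .
\end{equation}
The vertex operators are easy to apply to such a product, since
\begin{equation}\label{shift}
e^{\mp\eta(t,z)}e^{\xi(t,x)}=(1-x/z)^{\pm1}e^{\xi(t,x)}e^{\mp\eta(t,z)} ,
\end{equation}
expanded in powers of $z^{-1}$. Tensor products below are completed and carry no
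sign rule.

\begin{lemma}\label{L2}
For all $f,g\in\Lambda$,
\begin{gather}
X(z)\sigma(g)=\sigma\big(\theta(z)g\big),\label{insert}\\
\Res\,X(z)\sigma(f)\otimes X^*(z)\sigma(g)
=\sum_{a\ge0}\sigma(\theta_af)\otimes\sigma(\partial_ag).\label{move}
\end{gather}
\end{lemma}

\noindent{\bf Proof.}
By the energy grading, each coefficient in these identities depends linearly on
finitely many coefficients of $g$. The product in (\ref{vdm}) is a generating
series for the monomials of degree $m$. So we may take $g$ to be that product,
with distinct $x_j\in\mathbb C$. Then (\ref{shift}) gives
\[
X(z)\sigma(g)=q\,e^{\xi(t,z)}\prod_j(z-x_j)\;\sigma(g),\qquad
X^*(z)\sigma(g)=\frac{\sigma(g)}{q\,e^{\xi(t,z)}\prod_j(z-x_j)} .
\]
The first expression is (\ref{vdm}) with one more variable $x_m=z$, which proves
(\ref{insert}). The second has residue $(-1)^{m-1-j}\sigma(g_j)$ at $z=x_j$, where
$g_j$ is $g$ with the factor $\theta(x_j)$ deleted.

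By (\ref{insert}) and the grading, the coefficient of any monomial in $q,t$ in
$X(z)\sigma(f)$ is a polynomial in $z$. So on the left of (\ref{move}) we take,
coefficient by coefficient, the $z^{-1}$ term at infinity of a rational function
with at most simple poles at the $x_j$ and no other finite poles. This is the sum
of the residues,
\[
\sum_j(-1)^{m-1-j}\sigma\big(\theta(x_j)f\big)\otimes\sigma(g_j).
\]
It equals the right side of (\ref{move}), because
$\partial_ag=\sum_j(-1)^{m-1-j}x_j^a\,g_j$.\hfill$\square$

\section{Pfaffian tau-functions and the BKP hierarchy}

Collect the moments into two elements of $\Lambda$,
\[
\nu=\ell_1\big(\theta(z)\big)=\sum_a\mu_a\theta_a,\qquad
\Omega=\tfrac12\ell_2\big(\theta(z)\theta(y)\big)=\sum_{a<b}\mu_{ab}\theta_b\theta_a .
\]
Note that $\nu^2=0$ and that $\Omega$ is central in $\Lambda$. The element
considered in \cite{vdL} is
\begin{equation}\label{G}
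G=e^\Omega\big(1+\sqrt2\,\psi_0\nu\big)=\exp\big(\Omega+\sqrt2\,\psi_0\nu\big).
\end{equation}
If only finitely many moments are nonzero, the exponent is nilpotent and
quadratic in the generators. Its commutator then preserves $\mathcal V$, so
$G\in\Spin\mathcal V$. In general $G$ is the coefficientwise limit of such
truncations, and this is what we mean by a generalized Spin group element. Since
$\sqrt2\,\psi_0\nu|0\rangle=\nu|0\rangle$, we have
\[
G|0\rangle=T|0\rangle,\qquad T=e^\Omega(1+\nu)\in\Lambda .
\]

By (\ref{insert}), the operators $\ell_1(X(z))$ and $\frac12\ell_2(X(z)X(y))$ are
defined on $\sigma(\Lambda)$ and send $\sigma(f)$ to $\sigma(\nu f)$ and
$\sigma(\Omega f)$. As $\sigma(1)=1$, this is the first equality in (\ref{main}).

The homomorphism $S_t$ replaces $\mu_a,\mu_{ab}$ by $\mu_a(t),\mu_{ab}(t)$ in
$\nu$ and $\Omega$, hence in $T$. By Lemma~\ref{L1}, the second equality
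therefore reduces to $[T]_m=\Pf M_m$, as a polynomial identity in the moments.
For $m=2n$, the coefficient $[T]_{2n}=[\Omega^n/n!]_{2n}$ is the defining sum
(\ref{Pf}). For $m=2n+1$, discard from $\Omega$ and $\nu$ the $\theta_a$ with
$a>2n$, which do not contribute. Then
\[
[T]_{2n+1}=[\theta_{2n+1}\nu e^\Omega]_{2n+2}=[e^{\Omega+\theta_{2n+1}\nu}]_{2n+2},
\]
which is the even case for the bordered matrix $M_{2n+1}$. This proves
(\ref{main}).

Finally, the even and odd parts of $T$ are $T_+=e^\Omega$ and $T_-=\nu T$. The
Leibniz rule gives $\partial_aT=\sum_b\mu_{ba}\theta_bT+\mu_aT_+$, so that
\[
\sum_a\theta_aT\otimes\partial_aT
=\sum_{a,b}\mu_{ba}\,\theta_aT\otimes\theta_bT+T_-\otimes T_+ .
\]
Exchanging the two tensor factors changes the sign of the double sum. Adding the
exchanged equation to the original one, we get
\[
\sum_a\big(\theta_aT\otimes\partial_aT+\partial_aT\otimes\theta_aT\big)
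=T_-\otimes T_++T_+\otimes T_- .
\]
Apply $\sigma\otimes\sigma$. By (\ref{move}) the left side becomes
\[
\Res\big(X(z)\otimes X^*(z)+X^*(z)\otimes X(z)\big)\,\sigma(T)\otimes\sigma(T).
\]
Since $\sigma(T)=\sum_m\tau_mq^m$ and
$e^{\pm\eta(t,z)}\tau_m(t)=\tau_m(t\pm[z^{-1}])$, the coefficient of
$q^n\otimes q^m$ in the resulting equation is (\ref{BKP}). We have proved

\begin{theorem}[van de Leur]\label{T}
Let $\mu_a$ and $\mu_{ab}=-\mu_{ba}$ be arbitrary complex numbers, and let $G$ be
the generalized Spin group element (\ref{G}). Then, as formal power series in $q$
and $t$,
\[
\begin{aligned}
\sigma\big(G|0\rangle\big)
&=\exp\Big(\tfrac12\ell_2\big(X(z)X(y)\big)\Big)\Big(1+\ell_1\big(X(z)\big)\Big)\cdot1\\
&=\sum_{m\ge0}\Pf M_m(t)\,q^m .
\end{aligned}
\]
The functions $\tau_m=\Pf M_m(t)$, with $\tau_m=0$ for $m<0$, satisfy the BKP
hierarchy (\ref{BKP}) for all $n,m\in\mathbb Z$.
\end{theorem}

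\section{Symmetric matrix integrals}

Let $I_E$ be the indicator function of $E$, and suppose that $w=e^VI_E$ has finite
moments of all orders. Take for $\ell_1$ and $\ell_2$ the integrals against $w(z)$
and $w(y)w(z)\sg(z-y)$. Cutting the weight off at a point $s$ replaces $\nu$,
$\Omega$ and $T$ by
\[
\nu_s=\int_{-\infty}^s\theta(z)w(z)\,dz,\qquad
\Omega_s=\int_{-\infty}^s\theta(z)\nu_z\,w(z)\,dz,\qquad
T_s=e^{\Omega_s}(1+\nu_s).
\]
All coefficients are absolutely continuous in $s$, and $T_{-\infty}=1$,
$T_\infty=T$. Since $\nu_s^2=0$, we have almost everywhere
\[
\frac{dT_s}{ds}=w(s)\theta(s)\big(\nu_sT_s+e^{\Omega_s}\big)=w(s)\theta(s)\,T_s .
\]
Integrating one degree at a time gives
\[
T=\sum_{m\ge0}\int_{x_0<\dots<x_{m-1}}\theta(x_{m-1})\cdots\theta(x_0)\prod_iw(x_i)\,dx_i .
\]
On this domain $\Delta_m=|\Delta_m|$, so (\ref{vdm}) and Theorem~\ref{T} yield

\begin{corollary}
If $e^VI_E$ has finite moments, then for the above functionals
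$\sigma(G|0\rangle)=\sum_mZ_{1,m}(t)q^m$. Hence $Z_{1,m}=\Pf M_m$ for even and odd
$m$, and these integrals satisfy (\ref{BKP}).
\end{corollary}

\section{Symplectic matrix integrals}

Suppose now that $w=e^{2V}I_E$ has finite moments, and take
\[
\ell_1=0,\qquad
\ell_2(h)=\int_{\mathbb R}(\partial_z-\partial_y)h(y,z)\big|_{y=z}\,w(z)\,dz .
\]
Then $G=e^\Omega$ is the element of \cite[Theorem 8.1]{vdL}, where it is written
with the transposed moment matrix. By (\ref{shift}),
\[
X(z)X(y)=(z-y)\,q^2(yz)^{q\partial_q}e^{\xi(t,y)+\xi(t,z)}e^{-\eta(t,y)-\eta(t,z)} .
\]
On the diagonal only the derivative of $z-y$ survives, so
\[
\tfrac12\ell_2\big(X(z)X(y)\big)=\int_{\mathbb R}Y(z)w(z)\,dz,\qquad
Y(z)=q^2z^{2q\partial_q}e^{2\xi(t,z)}e^{-2\eta(t,z)} .
\]
Again by (\ref{shift}), $Y(z)$ multiplies $q^{2N}\prod_{i<N}e^{2\xi(t,x_i)}$ by
$q^2e^{2\xi(t,z)}\prod_{i<N}(z-x_i)^4$. Therefore
\[
Y(x_{N-1})\cdots Y(x_0)\cdot1=q^{2N}\Delta_N(x)^4\prod_ie^{2\xi(t,x_i)} ,
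\]
and expanding the exponential in Theorem~\ref{T} gives

\begin{corollary}
If $w=e^{2V}I_E$ has finite moments, then for the above functionals
\[
\sigma\big(G|0\rangle\big)=\exp\Big(\int_{\mathbb R}Y(z)w(z)\,dz\Big)\cdot1
=\sum_{N\ge0}Z_{2,N}(t)q^{2N}.
\]
Hence $\tau_{2N}=Z_{2,N}=\Pf M_{2N}$ and $\tau_{2N+1}=0$ satisfy (\ref{BKP}). In
particular the $Z_{2,N}$ satisfy the DKP hierarchy, which consists of the
equations involving only even tau-functions ($n$ and $m$ odd).
\end{corollary}

\section{Virasoro constraints}

These constraints go back to Adler and van Moerbeke (see \cite{AvM}). The standard
integration by parts gives both cases together. Let $E$ be a finite union of
disjoint intervals with finite endpoints $c_j$, and let $V'=b/a$, where
$a=\sum_{l\ge0}a_lz^l$ and $b=\sum_{l\ge0}b_lz^l$. As in \cite{vdL}, we assume
that $e^V$ decays fast enough at the boundary of its support. By this we mean
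that the moments are finite, that the series below may be integrated termwise,
and that boundary terms arise only at the $c_j$.

Put $W_0=q\partial_q$, and $W_k=\partial/\partial t_k$, $W_{-k}=kt_k$ for $k>0$.
For $k\ge-1$ let
\[
W^{(2)}_k=\frac12\sum_{r=0}^kW_rW_{k-r}+\sum_{r\ge1}W_{-r}W_{k+r}
+\Big(\frac1\gamma-\frac\gamma2\Big)(k+1)W_k .
\]
Let $J$ be $q^{\gamma N}$ times the integrand of (\ref{Z}), and let
$p_k=\sum_ix_i^k$. Then $W_kJ=\gamma p_kJ$ for $k\ge0$. Moreover
\[
\sum_{i<j}\frac{x_i^{k+1}-x_j^{k+1}}{x_i-x_j}
=\frac12\sum_{r=0}^kp_rp_{k-r}-\frac{k+1}2\,p_k ,
\]
where both sides are read as $0$ for $k=-1$. Logarithmic differentiation of $J$
now gives
\[
\sum_i\partial_{x_i}\big(x_i^{k+1}J\big)=W_k^{(2)}J+\gamma\sum_ix_i^{k+1}V'(x_i)\,J .
\]
Replace $k$ by $k+l$, multiply by $a_l$ and sum over $l$. Since $aV'=b$,
\[
\sum_i\partial_{x_i}\big(x_i^{k+1}a(x_i)J\big)
=\sum_{l\ge0}\big(a_lW^{(2)}_{k+l}+b_lW_{k+l+1}\big)J .
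\]
The function $J$ is continuous across the hyperplanes $x_i=x_j$. So the integral
of the left side over $E^N$ is the boundary term
$\sum_jc_j^{k+1}a(c_j)\partial_{c_j}\int_{E^N}J$, and we arrive at

\begin{proposition}
Under the assumptions of this section, for $\gamma=1,2$, $k\ge-1$ and $N\ge0$,
\[
\sum_{l\ge0}\Big(a_l\sum_jc_j^{k+l+1}\partial_{c_j}-a_lW^{(2)}_{k+l}-b_lW_{k+l+1}\Big)
\big(Z_{\gamma,N}(t)\,q^{\gamma N}\big)=0 .
\]
\end{proposition}

\end{document}
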